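\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}
\title{Collective schedules: the approximability\\ of the PTA Kemeny rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collective schedule aggregates the orders in which voters would like shared
tasks to be executed. The PTA Kemeny rule of Durand and Pascual extends the
Kemeny rule to tasks of different lengths, and satisfies both reinforcement and
PTA Condorcet consistency. The Kemeny rule has a polynomial time approximation
scheme. We show that, under the Unique Games Conjecture, it is NP-hard to
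approximate the PTA Kemeny rule within any constant factor. We also determine,
up to a logarithmic factor, how its approximability depends on the number
$\ell$ of distinct task lengths. We give a deterministic
$O(\ell\log\ell)$-approximation algorithm, and we prove a lower bound of
$\Omega(\ell)$ under the same conjecture. Assuming only
$\mathrm{P}\neq\mathrm{NP}$, there is no approximation scheme for $\ell=20$. The
lower bounds use polynomially bounded lengths and polynomially many voters.
Finally, we disprove the conjecture that the PTA Kemeny and total tardiness
rules satisfy length reduction monotonicity.
\end{abstract}

\section{Introduction}

We study how to order tasks that concern a whole group, such as the phases of a
public project. Every voter proposes a schedule, and a rule chooses a consensus
schedule~\cite{PRS}. When all tasks have the same length, this is rank
aggregation. Lengths make the problem asymmetric: a short task placed before a
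long one hardly delays it, whereas the opposite order causes a large delay.

Durand and Pascual~\cite{DP} built this asymmetry into the Kemeny rule. Their
\emph{Processing Time Aware (PTA) Kemeny rule} charges each pairwise
disagreement with a voter by the delay that it causes. It satisfies
reinforcement and the PTA Condorcet principle, a combination that none of the
earlier rules achieved. It is NP-hard to compute, and they solve small instances
by adding weights to an exact method for the Kemeny rule.

For rankings, NP-hardness is a limited obstacle. The best voter's ranking is a
$2$-approximation, pivoting gives better constants~\cite{ACN}, and there is a
polynomial time approximation scheme (PTAS)~\cite{KS}. We ask whether such
guarantees survive when tasks have lengths. Under standard assumptions they do
not, and the loss is governed by the number of distinct lengths.

\medskip
\noindent{\bf Related work.}
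Collective schedules were introduced by Pascual, Rzadca and
Skowron~\cite{PRS}. The hardness results of~\cite{PRS,DP,Dur} concern exact
optimization. For the PTA Kemeny rule, the only lower bound that we know of is
the NP-hardness inherited from the Kemeny rule~\cite{BTT}. Two upper bounds follow
from general results. The problem is a weighted feedback arc set problem, so it
has an $O(\log n\log\log n)$-approximation for $n$ tasks~\cite{ENSS}. The scheme
of Kenyon-Mathieu and Schudy~\cite{KS} applies when the ratio between the largest
and smallest lengths is bounded by a constant. Kendall distances with symmetric
element weights have also been studied~\cite{KV,CDN}. These are metrics, so the
best voter remains a $2$-approximation.

Under the Unique Games Conjecture (UGC), general feedback arc set is NP-hard to
approximate within any constant~\cite{GHMRC}. This does not settle our problem,
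just as it does not settle the case of the Kemeny rule. Every voter orders every
pair of tasks, so the pairs that are not arcs of the encoded graph also have a
cost. A reduction has to make this cost negligible.

Our reduction starts from Svensson's hardness theorem for vertex deletion in
acyclic graphs~\cite{Sve}. It passes through a layered form of the linear cut
problem studied in~\cite{EJTT,CM,BCKM}. We need a hardness factor linear in the
number of layers, and we prove it directly. That step applies Ramsey's theorem to
rounded probabilities, an idea used by Trotter and Winkler~\cite{TW}. Our
algorithm gives each task a window whose size reflects its disagreements with a
reference order, as Karpinski and Schudy~\cite{KaS} do for tournaments. A proof
of the UGC has recently been announced~\cite{OAI}. We do not rely on it, and we
keep the UGC as an explicit hypothesis.

\medskip
\noindent{\bf Our contribution and map of the paper.}
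\begin{itemize}
\item In Section~\ref{sec:hard}, we show that under the UGC it is NP-hard to
approximate the PTA Kemeny rule within any factor smaller than $k/2$ when there
are $12k+2$ distinct lengths ($k\ge3$). Without the UGC, we rule out a PTAS for
$20$ lengths unless $\mathrm{P}=\mathrm{NP}$.
\item In Section~\ref{sec:algo}, we give an $O(\ell\log\ell)$-approximation for
$\ell$ distinct lengths, whatever the ratios between them. This matches the lower
bound up to a factor $O(\log\ell)$. Table~\ref{tab:summary} summarizes the
situation.
\item In Section~\ref{sec:lrm}, we answer the open problem of~\cite{DP} with two
small examples: neither the PTA Kemeny rule nor the total tardiness rule
satisfies length reduction monotonicity.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Lengths & Algorithm & Hardness (if $\mathrm{P}\ne\mathrm{NP}$)\\
\midrule
bounded ratio & PTAS \cite{KS} & no exact algorithm \cite{BTT}\\
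$\ell$ distinct values & $O(\ell\log\ell)$ &
  no PTAS for $\ell\ge20$; $\Omega(\ell)$ under UGC\\
arbitrary & $O(\log n\log\log n)$ \cite{ENSS} & no constant under UGC\\
\bottomrule
\end{tabular}
\caption{Polynomial time approximability of the PTA Kemeny rule. Entries without
a reference are proved in this paper.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

\noindent{\bf Definition of the problem and notations.}
We write $[k]=\{1,\dots,k\}$, and logarithms are in base $2$. There are $n$
tasks, and task $a$ has a positive integer length $p_a$. A schedule is a linear
order of the tasks, which are executed without idle time. We write $a\succ_S b$
when $a$ precedes $b$ in $S$. A profile $P$ lists the preferred schedules of $v$
voters, and $q_{ab}$ is the fraction of voters who put $a$ before $b$.

\medskip
\noindent{\bf The PTA Kemeny rule.}
If $S$ puts $a$ before $b$, it pays $p_a$ for each voter who prefers the opposite
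order. Its score is thus
\[
\Delta(S,P)=v\sum_{a\succ_S b}p_a\,q_{ba}.
\]
The rule returns a schedule of minimum score, and we denote this score by
$\OPT$. An $\alpha$-approximation is a schedule of score at most $\alpha\OPT$.

\begin{example}
Let $a,a'$ have length $1$ and let $b,b'$ have length $L$. Two voters prefer
$b\succ a\succ a'\succ b'$ and $a\succ b\succ b'\succ a'$. Each of these
schedules has score $L+1$, whereas $a\succ b\succ a'\succ b'$ has score $2$. The
best voter can thus be arbitrarily bad with only two lengths.
\end{example}

\noindent{\bf Two auxiliary problems.}
A directed graph has \emph{$h$ layers} if its vertices are partitioned into $h$
numbered sets and every arc goes to a set of larger number. For an acyclic graph
$G$, let $\tau_k(G)$ be the least number of vertices whose deletion leaves no
directed path with $k+1$ vertices.

A \emph{placement instance} $H$ is a simple directed graph with layers
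$Z_1,\dots,Z_h$, together with a number $K$ of positions. Each arc $e$ has an
integer cost $c_e\ge0$, written in unary. Each node $z$ has a release position
$r_z$ and a deadline $d_z$, with $1\le r_z\le d_z\le K$. A \emph{placement} gives
each node an integer $f(z)\in[r_z,d_z]$. It \emph{violates} the arc $(y,z)$ if
$f(y)>f(z)$. Its cost is the total cost of the violated arcs, and $\opt(H)$ is
the minimum cost of a placement.

\section{Hardness of approximation}\label{sec:hard}

\begin{theorem}\label{thm:hard}
The following statements hold even when lengths are written in unary. The number
of voters is part of the input.
\begin{enumerate}
\item[(a)] There is $\varepsilon>0$ such that it is NP-hard to find a
$(1+\varepsilon)$-approximation for the PTA Kemeny rule on instances with at
most $20$ distinct lengths.
\item[(b)] Assume the UGC. For every integer $k\ge3$ and every
$1\le\alpha<k/2$, it is NP-hard to find an $\alpha$-approximation on instances
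with at most $12k+2$ distinct lengths.
\end{enumerate}
\end{theorem}

We first show that the PTA Kemeny rule can simulate placement instances, using
three lengths per layer. We then reduce vertex deletion to placement.

\subsection{From placements to collective schedules.}

\begin{prop}\label{prop:schedule}
Fix $h$ and $K$. Given a placement instance $H$ with $h$ layers and $K$
positions, one can compute in polynomial time a number $\Gamma>0$ and a
scheduling instance with at most $3h+2$ distinct lengths, all polynomially
bounded, such that
\[
\opt(H)\le \OPT/\Gamma<\opt(H)+1.
\]
\end{prop}

The idea is the following. A node becomes a block of tasks, and higher layers
have fewer and longer tasks. Most voters put the higher layers first. It is
almost free to disagree with them, so the nodes can be ordered at will, while a
small minority can make one chosen pair expensive. Positions are marked by
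separators. A separator must be rigid, and yet nodes must cross it for free. We
achieve this by building it as a chain that descends through the layers one at a
time.

\begin{proof}
\emph{The tasks.}
There is one block for each node $z$, also called $z$. There are two separator
blocks $A_{i,t}$ and $B_{i,t}$ for each $0\le i\le h$ and $0\le t\le K$. Let
$\beta$ be the number of blocks, and put
\[
C=\sum_e c_e,\quad N=8\beta^2(C+1),\quad \kappa=2K+2,\quad M=5\kappa,\quad
R=M(h+1).
\]
Block $b$ consists of $N^{R+\omega(b)}$ tasks of length $N^{\pi(b)-\omega(b)}$,
with the following exponents.
\[
\begin{array}{llll}
\toprule
b&\pi(b)&\omega(b)&\pi(b)-\omega(b)\\
\midrule
z\in Z_i& Mi-\kappa& -Mi-\kappa& 2Mi\\
A_{i,t}& M(i+1)+2t+1& -Mi-2\kappa+2t+1& M(2i+1)+2\kappa\\
B_{i,t}& M(i+1)-2\kappa-2t& -Mi-2t& M(2i+1)-2\kappa\\
\bottomrule
\end{array}
\]
The block sizes and the lengths are polynomially bounded positive integers. There
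are at most $3h+2$ lengths. We write $g(a,b)=\pi(a)+\omega(b)$, and we will often
use the bounds $1\le 2t+1\le\kappa-1$.

\medskip
\emph{The voters.}
A \emph{block schedule} executes each block contiguously, in a fixed internal
order. All voters have block schedules. Define
\begin{align*}
W_i&=(A_{i,0},B_{i,0},A_{i,1},B_{i,1},\dots,A_{i,K},B_{i,K}),\\
V_0&=(W_h,Z_h,W_{h-1},Z_{h-1},\dots,W_1,Z_1,W_0),
\end{align*}
where each $Z_i$ is listed in a fixed order. There are $v=N^{Mh}$ voters, of
three types.
\begin{itemize}
\item \emph{Node voters.} For each $z\in Z_i$, a fraction $1/N$ of the voters
modify $V_0$ by moving $z$ just before $A_{i,d_z}$. Another fraction $1/N$ modify
$V_0$ by moving $z$ just after $B_{i-1,r_z-1}$.
\item \emph{Arc voters.} For each arc $e=(y,z)$ with $y\in Z_i$ and $z\in Z_j$,
a fraction $c_eN^{-g(z,y)}$ of the voters remove $y$ and $z$ from $V_0$ and
replace $W_i$ by
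\[
(A_{i,0},\dots,A_{i,K},\;y,\;z,\;B_{i,0},\dots,B_{i,K}).
\]
\item All other voters prefer $V_0$.
\end{itemize}
Since $g(z,y)=M(j-i)-2\kappa$ lies in $[1,Mh]$, every group has an integer number
of voters. The first two types form a fraction at most $(2\beta+C)/N\le1/2$.

Let $\Gamma=vN^{2R}$. The normalized score of a block schedule $S$ is
\begin{equation}\label{eq:phi}
\Phi(S)=\Delta(S,P)/\Gamma=\sum_{a\succ_S b}N^{g(a,b)}q_{ba},
\end{equation}
where the sum is over pairs of blocks. Some optimal schedule is a block schedule.
Indeed, take any schedule, choose a uniformly random task independently in each
block, and order the blocks as these tasks are ordered. The expected cost of each
pair of blocks is unchanged, and the cost inside each block becomes zero.

\medskip
\emph{From a placement to a schedule.}
Let $f$ be a placement. For $0\le t\le K$, the $t$-th separator is the sequence
\[
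Y_t=(A_{h,t},B_{h,t},A_{h-1,t},B_{h-1,t},\dots,A_{0,t},B_{0,t}).
\]
Let $S$ execute $Y_0,\dots,Y_K$ in this order, with the nodes of position $t$
between $Y_{t-1}$ and $Y_t$, sorted by nondecreasing layer. Then $S$ agrees with
$V_0$ on each $W_i$. For an arc $(y,z)$, we have $z\succ_S y$ exactly when $f$
violates the arc. We bound the term of~\eqref{eq:phi} for each pair
$a\succ_S b$.

\smallskip
\emph{Case 1: $b$ precedes $a$ in $V_0$.} We claim that $g(a,b)\le-1$, so that
the term is at most $1/N$.

If $a\in Z_i$, then $b\in Z_j\cup W_j$ for some $j\ge i$. Hence
$\omega(b)\le-Mi$ and $g(a,b)\le-\kappa$.

If $a\in\{A_{i,s},B_{i,s}\}$, then $\pi(a)\le M(i+1)+2s+1$, and
$b\in Z_j\cup W_j$ for some $j\ge i+1$. Unless $b$ is a block $B_{i+1,t}$, we
have $\omega(b)\le-M(i+1)-\kappa$, and the claim follows. If $b=B_{i+1,t}$, then
$a\succ_S b$ implies $s<t$, so $g(a,b)\le2(s-t)+1\le-1$.

\smallskip
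\emph{Case 2: $a$ precedes $b$ in $V_0$.} Only the voters who reverse this pair
of $V_0$ contribute.

A node voter of $z\in Z_i$ moves $z$ across some nodes of $Z_i$ and some
separator blocks. She agrees with $S$ on the order between $z$ and these
separator blocks, because $r_z\le f(z)\le d_z$. Two nodes of one layer have
$g=-2\kappa$. So all node voters together contribute at most $1/N$ to the term.

Consider the voters of an arc $e=(y,z)$, with $y\in Z_i$. Suppose that they
reverse the pair $(a,b)$. Then $a$ is $z$, a block $B_{i,t}$, or a node of $Z_i$.
Also, $b$ is $y$, a block $A_{i,t}$, or a block of $Z_j\cup W_j$ with $j>i$. From
the table,
\begin{align*}
a\ne z&\implies\pi(a)\le M(i+1)-2\kappa\le\pi(z)-1,\\
b\ne y&\implies\omega(b)\le-Mi-\kappa-1=\omega(y)-1.
\end{align*}
These voters therefore contribute exactly $c_e$ if $(a,b)=(z,y)$, and at most
$c_e/N$ otherwise.

\smallskip
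Summing over all pairs, $\Phi(S)$ exceeds the cost of $f$ by at most
$\beta^2(C+1)/N<1$. This proves the upper bound.

\medskip
\emph{From a schedule to a placement.}
Let $S$ be an optimal block schedule. By the upper bound, $\Phi(S)<C+1<N/2$. At
least half of the voters prefer $V_0$, so $a\succ_S b$ holds whenever $a$
precedes $b$ in $V_0$ and $g(b,a)\ge1$. We deduce three facts.
\begin{enumerate}
\item Any two blocks of $W_i$ have
$g\ge(M(i+1)-3\kappa+2)+(-Mi-2\kappa+1)=3$. Hence $S$ agrees with $V_0$ on $W_i$.
\item We have $g(A_{i-1,t},B_{i,t})=1$, so $B_{i,t}\succ_S A_{i-1,t}$. With the
first fact, this shows that every $Y_t$ is a subsequence of $S$.
\item For $z\in Z_i$, both $g(A_{i,d_z},z)$ and $g(z,B_{i-1,r_z-1})$ are at least
$M-2\kappa\ge2$. Disagreeing with the corresponding node voters would cost at
least $N$. Hence $B_{i-1,r_z-1}\succ_S z\succ_S A_{i,d_z}$.
\end{enumerate}
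Let $F$ be the set of arcs $(y,z)$ with $z\succ_S y$. The arc voters give
$\sum_{e\in F}c_e\le\Phi(S)$. Let $f(z)$ be the largest $r_y$ over the nodes $y$
that reach $z$ in $H-F$, including $z$ itself. Then $f(z)\ge r_z$, and $f$
violates no arc outside $F$.

It remains to check the deadlines. Suppose that $y\in Z_i$ reaches $z\in Z_j$ in
$H-F$. Then $i\le j$, and either $y=z$ or $y\succ_S z$. The third and second
facts give
\[
B_{i-1,r_y-1}\succ_S A_{j,d_z}\succ_S B_{i-1,d_z}.
\]
By the first fact, $r_y-1<d_z$. Hence $f(z)\le d_z$. So $f$ is a placement, and
$\opt(H)\le\Phi(S)$.
\end{proof}

\subsection{From vertex deletion to placements.}

An acyclic graph has no path with $k+1$ vertices exactly when its vertices have
labels in $[k]$ that increase strictly along the arcs. The arcs of a placement
instance only ask for weak inequalities. To obtain strict ones, we make a copy of
each vertex for every increasing map from $[k]$ to $[K]$. The next lemma allows
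us to read one solution from all these copies.

Let $X$ be the set of tuples $x_1<\dots<x_k$ in $[K]$. A \emph{grid} of size $s$
is a sequence $J_1<\dots<J_s$ of disjoint nonempty intervals of $[K]$. Its
\emph{boxes} are the products $J_{j_1}\times\dots\times J_{j_k}\subseteq X$ with
$j_1<\dots<j_k$. A set $I\subseteq X$ \emph{fills} the grid if it meets every
box.

\begin{lemma}\label{lem:grid}
For all integers $s\ge k\ge1$ and every $\delta>0$, there are an integer $K$, a
rational probability distribution $\mu$ on $X$, and a random grid of size $s$,
such that every $I\subseteq X$ fills the grid with probability at least
$\mu(I)-\delta$.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the first player chooses a grid and a
tuple $x$, and the second player chooses $I$. The first player receives
$\mathbf 1[I\text{ fills the grid}]-\mathbf 1[x\in I]$. We show that, for $K$
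large enough, she has a reply of expected payoff at least $-\delta$ to every
random set $I$. By the minimax theorem, she then has a rational mixed strategy
that guarantees $-\delta$. Its two marginals prove the lemma.

Put $\xi=\delta/\binom sk$. Colour each subset $a_1<b_1<\dots<a_k<b_k$ of $[K]$
with
\[
\Big\lfloor \xi^{-1}\Pr\big[I\text{ meets }[a_1,b_1]\times\dots\times[a_k,b_k]\big]
\Big\rfloor.
\]
There are at most $1+1/\xi$ colours. By Ramsey's theorem, if $K$ is large enough
in terms of $k,s,\delta$, there are $t_1<\dots<t_{2s}$ whose $2k$-subsets all
have the same colour. Take the grid $J_j=[t_{2j-1},t_{2j}]$, and take any $x$ in
the box $B_0=J_1\times\dots\times J_k$.

Every other box $B$ has a coordinate $i$ with $j_i-1>j_{i-1}$, where $j_0=0$.
Choose one, and let the parent $B'$ of $B$ be obtained by decreasing $j_i$ by
one. Let $B''$ be obtained from $B$ by replacing $J_{j_i}$ with
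$[t_{2j_i-3},t_{2j_i}]$. This product contains both $B$ and $B'$, and it has the
same colour as $B$. Therefore
\[
\Pr[I\text{ meets }B'\text{ but not }B]\le
\Pr[I\text{ meets }B'']-\Pr[I\text{ meets }B]\le\xi.
\]
Taking parents leads from any box to $B_0$. So if $x\in I$ and $I$ does not fill
the grid, one of these events occurs. This has probability at most
$\binom sk\xi=\delta$.
\end{proof}

\begin{prop}\label{prop:placement}
Fix $k\ge1$ and $\delta>0$. There are positive integers $K$ and $Q$ with the
following property. Given a graph $G$ with $D$ layers and vertex set $U$, one can
compute in polynomial time a placement instance $H$ with $2D$ layers and $K$
positions such that
\[
\tau_k(G)-\delta|U|\le\opt(H)/Q\le\tau_k(G).
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:grid} with $s=2k(k+1)$, and let $Q$ be a common denominator
of the values of $\mu$. For each vertex $u$ in layer $i$ and each $x\in X$,
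create two nodes:
\begin{itemize}
\item $(u,x)^-$ in layer $2i-1$, with release position $x_1$ and deadline $K$;
\item $(u,x)^+$ in layer $2i$, with release position $1$ and deadline $x_k$.
\end{itemize}
Add an arc of cost $Q\mu(x)$ from $(u,x)^-$ to $(u,x)^+$. For each arc $(u,u')$
of $G$, and all $x,x'\in X$ with $x_i\le x'_{i+1}$ for $1\le i<k$, add a
\emph{hard} arc of cost $Q|U|+1$ from $(u,x)^+$ to $(u',x')^-$.

For the upper bound, delete an optimal set of vertices from $G$. If $u$ is
deleted, place all nodes $(u,x)^-$ at $K$ and all nodes $(u,x)^+$ at $1$. This
costs at most $Q$ and violates no hard arc at these nodes. If $u$ remains, let
$\lambda(u)\in[k]$ be the number of vertices of a longest remaining path that
ends at $u$. Place both $(u,x)^-$ and $(u,x)^+$ at $x_{\lambda(u)}$. A hard arc
between remaining vertices is not violated, since
$x_{\lambda(u)}\le x'_{\lambda(u)+1}\le x'_{\lambda(u')}$. Thus
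$\opt(H)\le Q\tau_k(G)$.

For the lower bound, let $f$ be an optimal placement. Its cost is at most $Q|U|$,
so it violates no hard arc. Let $I_u=\{x: f((u,x)^-)\le f((u,x)^+)\}$. Then
$\opt(H)/Q=\sum_u(1-\mu(I_u))$. By Lemma~\ref{lem:grid} and averaging, there is a
grid that $I_u$ fills for all but at most $\opt(H)/Q+\delta|U|$ vertices $u$.
Delete these vertices, and suppose that a path $u_0,\dots,u_k$ remains.

For $0\le j\le k$ and $i\in[k]$, put
\[
\sigma(j,i)=(k+1)(k-1+i-j)+j+1\in[s].
\]
This number increases with $i$. Moreover,
$\sigma(j+1,i+1)=\sigma(j,i)+1$ and $\sigma(k,k)=\sigma(0,1)-1$. Since $I_{u_j}$
fills the grid, it contains a tuple $x^j$ with $x^j_i\in J_{\sigma(j,i)}$ for all
$i$. Then $x^j_i<x^{j+1}_{i+1}$, so there is a hard arc from $(u_j,x^j)^+$ to
$(u_{j+1},x^{j+1})^-$. It follows that
\[
x^0_1\le f((u_0,x^0)^-)\le f((u_0,x^0)^+)\le\dots\le f((u_k,x^k)^+)\le x^k_k .
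\]
This contradicts $\sigma(k,k)<\sigma(0,1)$. Hence
$\tau_k(G)\le\opt(H)/Q+\delta|U|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}.}

Fix $k$, $D$ and $\delta>0$. Propositions~\ref{prop:placement}
and~\ref{prop:schedule} turn a graph $G$ with $D$ layers and vertex set $U$ into
a scheduling instance with at most $6D+2$ lengths. This takes polynomial time,
and
\begin{equation}\label{eq:combined}
\tau_k(G)-\delta|U|\le\frac{\OPT}{Q\Gamma}\le\tau_k(G)+1.
\end{equation}

\begin{proof}[Proof of (a)]
There is $\varepsilon_0>0$ such that it is NP-hard to estimate the vertex cover
number of a cubic graph within a factor $1+\varepsilon_0$~\cite{AK,CC}.
Components equal to $K_4$ can be solved separately. By Brooks' theorem, the rest
can be $3$-coloured, and this takes polynomial time. Orient each edge towards its
larger colour. We obtain a graph $G$ with $3$ layers. Its vertex cover number is
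$\tau=\tau_1(G)\ge|U|/2$.

By~\eqref{eq:combined}, a $(1+\varepsilon)$-approximation for $20$ lengths gives
a number between $(1-2\delta)\tau$ and $(1+\varepsilon)(\tau+1)$. For small
$\varepsilon$ and $\delta$, this estimates $\tau$ within a factor
$1+\varepsilon_0$ on all large graphs.
\end{proof}

\begin{proof}[Proof of (b)]
Svensson~\cite[Theorem~1.1]{Sve} proves the following under the UGC. For every
$k\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish between two cases for
an acyclic graph $G_0$ with vertex set $U_0$:
\begin{itemize}
\item \emph{Yes:} deleting some set of at most $(1/k+\varepsilon)|U_0|$ vertices
leaves no path with $k$ vertices.
\item \emph{No:} every induced subgraph with at least $\varepsilon|U_0|$ vertices
has a path with at least $|U_0|^{1-\varepsilon}$ vertices.
\end{itemize}
We may assume that $|U_0|^{1-\varepsilon}\ge k+1$. The graph $G_0$ may need many
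layers, so we replace it. Let $G$ have vertex set $U_0\times[2k]$, with an arc
from $(u,i)$ to $(u',j)$ whenever $(u,u')$ is an arc of $G_0$ and $i<j$. It has
$D=2k$ layers.

In the Yes case, deleting all copies of the deleted vertices gives
$\tau_k(G)\le(2+2k\varepsilon)|U_0|$.

In the No case, take an optimal deletion set of $G$. Let $T\subseteq[2k]$ have
size $k+1$. Fewer than $\varepsilon|U_0|$ vertices of $G_0$ keep all their copies
indexed by $T$. Otherwise a path with $k+1$ such vertices would lift to a
remaining path of $G$. There are at most $4^k$ sets $T$. So all but at most
$4^k\varepsilon|U_0|$ vertices lose at least $k$ copies, and
$\tau_k(G)\ge k(1-4^k\varepsilon)|U_0|$.

Apply~\eqref{eq:combined} with $\delta=\varepsilon$. The instance has at most
$12k+2$ lengths. The value $\OPT/(Q\Gamma)$ is at most
$(2+2k\varepsilon)|U_0|+1$ in the Yes case, and at least
$k(1-4^k\varepsilon-2\varepsilon)|U_0|$ in the No case. For small $\varepsilon$
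and large $|U_0|$, the ratio between these bounds exceeds $\alpha$.
\end{proof}

\section{An approximation algorithm}\label{sec:algo}

We now show that Theorem~\ref{thm:hard}(b) is nearly tight. The guarantee depends
only on the number of orders of magnitude among the lengths.

\begin{theorem}\label{thm:algo}
Let $m$ be the number of distinct values of $\lfloor\log p_a\rfloor$. A
deterministic polynomial time algorithm returns a
$203\,m(\lceil\log m\rceil+4)$-approximation for the PTA Kemeny rule.
\end{theorem}

With $\ell$ distinct lengths, $m\le\ell$. We also have
$m\le2+\log(p_{\max}/p_{\min})$. The running time is polynomial even when $m$ is
not fixed. We have not tried to optimize the constant.

The algorithm rounds a linear program. If the program almost surely puts a short
task before a much longer one, reversing them can be very expensive, so we keep
all such decisions. Other reversals cost about the smaller of the two lengths per
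voter, and we can afford some of them. The next lemma selects the decisions to
keep, in a form that lets us control cycles.

\begin{lemma}\label{lem:windows}
Let $T$ be a finite set with a linear order $<$ and positive weights $w$. Suppose
that some pairs of distinct elements are declared \emph{bad}. One can compute in
polynomial time intervals $I_a\ni a$ of $T$, for $a\in T$, with the following
properties.
\begin{enumerate}
\item[(i)] Suppose that $I_a$ lies entirely before $I_b$. Then $\{a,b\}$ is not
bad, or there is $c$ with $a<c<b$ such that neither $\{a,c\}$ nor $\{c,b\}$ is
bad.
\item[(ii)] Summing over unordered pairs of distinct elements,
\[
\sum_{I_a\cap I_b\ne\emptyset}w(a)w(b)\le20\sum_{\{a,b\}\text{ bad}}w(a)w(b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_a$ be the total weight of the elements that form a bad pair with $a$. For
$b\ne a$, let $D(a,b)$ be $w(b)$ plus the weight strictly between $a$ and $b$. If
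$e_a<w(a)$, put $I_a=\{a\}$. Otherwise put
$I_a=\{a\}\cup\{b\ne a:D(a,b)\le2e_a\}$.

Suppose that the conclusion of (i) fails for $a$ and $b$. Then $e_a+e_b$ is at
least $w(a)+w(b)$ plus the weight between them. By symmetry, assume $e_a\ge e_b$.
Then $e_a\ge e_b\ge w(a)$ and $D(a,b)\le2e_a$. So $b\in I_a$, and the two
intervals meet. This proves (i).

For (ii), suppose that $I_a$ and $I_b$ meet. We claim that $D(a,b)\le5e_a$ or
$D(b,a)\le5e_b$. This is clear if $b\in I_a$ or $a\in I_b$. Otherwise the
intervals share an element $c$ strictly between $a$ and $b$. Neither is a
singleton, so $w(a)\le e_a$ and $w(b)\le e_b$. By symmetry, assume $e_a\ge e_b$.
Then
\[
D(a,b)\le D(a,c)+D(b,c)+w(b)\le5e_a,
\]
which proves the claim. For fixed $a$, the elements $b$ with $D(a,b)\le5e_a$ have
weight at most $5e_a$ on each side of $a$. So the left-hand side of (ii) is at
most $10\sum_aw(a)e_a$, which equals the right-hand side.
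\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
\emph{The linear program.}
For distinct tasks $a,b$, the variable $x_{ab}\ge0$ stands for ``$a$ precedes
$b$''. We minimize $v\sum_{a\ne b}p_aq_{ba}x_{ab}$ subject to
\[
x_{ab}+x_{ba}=1,\qquad x_{ac}\le x_{ab}+x_{bc}.
\]
Let $x$ be an optimal solution, of value $\LP\le\OPT$. Put
$d=\lceil\log m\rceil$ and $\eta=1/(m(d+4))$. Call an ordered pair $(a,b)$
\emph{sure} if $x_{ba}\le\eta$. A cycle $a_1,\dots,a_r$ of sure pairs satisfies
$1=x_{a_1a_r}+x_{a_ra_1}\le\eta+(r-1)\eta$. Hence
\begin{equation}\label{eq:girth}
\text{every nonempty closed walk of sure pairs has at least $1/\eta$ steps.}
\end{equation}

The objective is a sum over the voters. Choose a voter whose term is smallest,
and write $a<b$ when she puts $a$ before $b$. Then
$\sum_{a<b}p_bx_{ba}\le\LP/v$. Declare a pair $a<b$ bad if $(a,b)$ is not sure.
We obtain
\begin{equation}\label{eq:bad}
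\sum_{\{a,b\}\text{ bad}}\min(p_a,p_b)\le\frac{\LP}{v\eta}.
\end{equation}

\emph{A tree of length classes.}
Number the values of $\lfloor\log p_a\rfloor$ from $1$ to $m$ in increasing
order, and call this number the \emph{class} of $a$. The lengths in class $i$ lie
in $[\theta_i,2\theta_i)$, where $\theta_i$ is a power of two. Take a balanced
binary tree of depth $d$ whose leaves are the classes in order. Each node $\nu$
is an interval of classes. Let $T_\nu$ be the set of tasks in these classes.

For the leaf $\nu=\{i\}$, put $\theta_\nu=\theta_i$. For an internal node, put
$\theta_\nu=\theta_i$, where $i$ is the first class of its upper child. Distinct
internal nodes get distinct values. Give each $a\in T_\nu$ the weight
$w_\nu(a)=\min(1,p_a/\theta_\nu)$.

Let $a,b$ be two tasks, and let $\nu_0$ be the lowest node with
$a,b\in T_{\nu_0}$. We claim that
\begin{align}
\min(p_a,p_b)&\le2\,\theta_{\nu_0}w_{\nu_0}(a)w_{\nu_0}(b),\label{eq:low}\\
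\sum_{\nu:\,a,b\in T_\nu}\theta_\nu w_\nu(a)w_\nu(b)&\le5\min(p_a,p_b).
\label{eq:all}
\end{align}
Assume $p_a\le p_b$. If $\nu_0$ is a leaf, its term in~\eqref{eq:all} is
$\theta_{\nu_0}\in(p_a/2,p_a]$. Otherwise $p_a<\theta_{\nu_0}\le p_b$, and its
term is $p_a$. This gives~\eqref{eq:low}. At a proper ancestor $\nu$ of $\nu_0$,
both tasks belong to the same child. So either $\theta_\nu\le p_a$ and the term
is $\theta_\nu$, or $\theta_\nu>p_b$ and the term is $p_ap_b/\theta_\nu$. These
$\theta_\nu$ are distinct powers of two, so the terms of each kind sum to at most
$2p_a$. This gives~\eqref{eq:all}.

\medskip
\emph{The algorithm.}
For each node $\nu$, apply Lemma~\ref{lem:windows} to $T_\nu$, with the order
$<$, the weights $w_\nu$ and the bad pairs defined above. Let $I^\nu_a$ be the
resulting intervals. Build a directed multigraph on the tasks with two kinds of
arcs:
\begin{itemize}
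\item a \emph{climbing arc} $(a,b)$ whenever $(a,b)$ is sure and $b$ has a larger
class than $a$;
\item for each $\nu$, a \emph{$\nu$-arc} $(a,b)$ whenever $a,b\in T_\nu$ and
$I^\nu_a$ lies entirely before $I^\nu_b$.
\end{itemize}
The algorithm returns a topological order $S$ of this graph.

\medskip
\emph{The graph is acyclic.}
Suppose not, and take a shortest cycle. If $(a,b)$ and $(a',b')$ are $\nu$-arcs,
then so is $(a,b')$ or $(a',b)$, according to which of $I^\nu_a$ and
$I^\nu_{a'}$ ends first. If both were on the cycle, this would give a shorter
cycle. So the cycle has at most one $\nu$-arc for each of the $2m-1$ nodes $\nu$.

A $\nu$-arc lowers the class by at most $|\nu|-1$. The internal nodes lie on $d$
levels, each of total size at most $m$. The total decrease of the class along the
cycle is therefore at most $md$. Every climbing arc raises the class, so there
are at most $md$ climbing arcs on the cycle. By Lemma~\ref{lem:windows}(i), each
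$\nu$-arc can be replaced by one or two sure pairs. We obtain a closed walk of at
most $md+2(2m-1)<1/\eta$ sure pairs. This contradicts~\eqref{eq:girth}.

\medskip
\emph{The score.}
Each pair $a\succ_S b$ costs $vp_aq_{ba}$. The pairs with $x_{ab}>\eta$ cost at
most $\LP/\eta$ in total.

For any other pair $a\succ_S b$, the pair $(b,a)$ is sure. It is not a climbing
arc, so the class of $a$ is at most that of $b$. The cost is thus at most
$2v\min(p_a,p_b)$. We distinguish two cases.
\begin{itemize}
\item If $a<b$, then $x_{ba}\ge1-\eta>\eta$, so the pair is bad.
By~\eqref{eq:bad}, these pairs cost at most $2\LP/\eta$.
\item If $b<a$, let $\nu$ be the lowest node with $a,b\in T_\nu$. Since $(b,a)$
is not a $\nu$-arc, the intervals $I^\nu_a$ and $I^\nu_b$ meet. Moreover
$p_a\le2\theta_\nu w_\nu(a)w_\nu(b)$. This is~\eqref{eq:low} when the classes
differ, and it reads $p_a\le2\theta_\nu$ when they are equal.
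\end{itemize}
By Lemma~\ref{lem:windows}(ii), then~\eqref{eq:all} and~\eqref{eq:bad}, the pairs
of the second case cost at most
\[
40v\sum_\nu\theta_\nu\sum_{\substack{\{a,b\}\subseteq T_\nu\\ \text{bad}}}
w_\nu(a)w_\nu(b)
\le200v\sum_{\{a,b\}\text{ bad}}\min(p_a,p_b)\le\frac{200\,\LP}{\eta}.
\]
Altogether, $\Delta(S,P)\le203\,\LP/\eta\le203\,m(d+4)\OPT$.
\end{proof}

\section{Length reduction monotonicity}\label{sec:lrm}

A rule satisfies \emph{length reduction monotonicity} if shortening one task,
with the voters' orders unchanged, never makes that task start later. Durand and
Pascual~\cite{DP} conjectured that this holds for the PTA Kemeny rule and for the
$\Sigma$T rule. The latter minimizes the total tardiness
$\sum_{V\in P}\sum_a\max(0,C_a(S)-C_a(V))$, where $C_a$ denotes the completion
time of $a$.

\begin{prop}
Neither the PTA Kemeny rule nor the $\Sigma$T rule satisfies length reduction
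monotonicity, for any tie-breaking mechanism.
\end{prop}

\begin{proof}
\emph{The $\Sigma$T rule.}
Take three tasks with $p_a=100$, $p_b=101$ and $p_t=s$. Four voters prefer
$a\succ t\succ b$, three prefer $b\succ t\succ a$, and two prefer
$t\succ b\succ a$. The total tardiness is as follows.
\[
\begin{array}{ccccc}
\toprule
a\succ t\succ b& b\succ t\succ a& t\succ b\succ a& t\succ a\succ b&
t\text{ last}\\
\midrule
700+3s&610+4s&404+7s&500+7s&\ge1106\\
\bottomrule
\end{array}
\]
For $s=100$, the first schedule is the unique optimum, and $t$ starts at time
$100$. For $s=80$, the second one is the unique optimum, and $t$ starts at time
$101$.

\medskip
\emph{The PTA Kemeny rule.}
Take five tasks, with $p_b=1010$ and, for the moment,
$p_a=p_c=p_d=p_t=1000$. Define $\gamma_{ij}=-\gamma_{ji}$ by
\begin{gather*}
\gamma_{ac}=\gamma_{bd}=\gamma_{tc}=\gamma_{td}=80,\qquad
\gamma_{ab}=\gamma_{cd}=0,\\
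\gamma_{da}=40,\quad\gamma_{cb}=30,\quad\gamma_{at}=20,\quad\gamma_{bt}=10.
\end{gather*}
Put $q_{ij}=(p_i+\gamma_{ij})/(p_i+p_j)$. Each of the ten pairs has
$|q_{ij}-q_{ji}|<1/10$, so McGarvey's construction~\cite{McG} realizes these
fractions. Namely, whenever $q_{ij}>q_{ji}$, split a fraction $q_{ij}-q_{ji}$ of
the voters equally between two schedules that agree only on $i\succ j$. Split the
remaining voters equally between a schedule and its reverse.

Keep this profile and set $p_t=1000+\varepsilon$, with $\varepsilon=\pm1$. Draw
an arc $ij$ whenever $\gamma_{ij}>0$, and give it the weight
$p_jq_{ij}-p_iq_{ji}$. This weight equals $\gamma_{ij}$ if $t\notin\{i,j\}$, and
differs from it by at most $1$ otherwise. Up to an additive constant,
$\Delta(S,P)/v$ is the total weight of the arcs that $S$ reverses.

Every schedule reverses an arc in each of the cycles $acbd$, $atd$ and $btc$.
Only two sets of arcs achieve this with weight below $55$. The set $\{da,bt\}$
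has weight $50+\varepsilon\frac{1020}{2010}$ and gives the schedule
$a\succ t\succ c\succ b\succ d$. The set $\{cb,at\}$ has weight
$50+\varepsilon\frac{1020}{2000}$ and gives $b\succ t\succ d\succ a\succ c$. For
$p_t=1001$, the first is the unique optimum, and $t$ starts at time $1000$. For
$p_t=999$, the second is the unique optimum, and $t$ starts at time $1010$.
\end{proof}

\section{Discussion and conclusion}

The PTA Kemeny rule keeps the main axiomatic properties of the Kemeny rule, but
it is much harder to approximate. Assuming the UGC and
$\mathrm{P}\ne\mathrm{NP}$, the best polynomial time ratio for $\ell$ distinct
lengths lies between $\Omega(\ell)$ and $O(\ell\log\ell)$. Very unequal lengths
do not by themselves prevent a constant ratio. The obstacle is the presence of
many different orders of magnitude.

Several questions remain open. We do not know whether the factor $\log\ell$ can
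be removed, or whether there is a PTAS for two arbitrary lengths. As a function
of $n$, the gap between our lower bound and $O(\log n\log\log n)$ is wide.
Finally, our reduction relies on very small minorities, so it does not settle the
approximability of the rule for a fixed number of voters.

\end{document}
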